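# Sharp Limits on Borrowing Strength Across Traits in Gaussian Heritability Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging studies of families record thousands of traits per subject, and simulations by Motwani, Shojaie, Rokem and Lila (2025) suggest that a joint analysis sharpens the heritability estimate of each one. We determine how large this benefit can be in Gaussian variance component models with unstructured, positive definite covariance matrices. We measure it by the *gain*, the ratio of the univariate to the multivariate Cramér–Rao bound.

For every design, we give an exact formula for the supremum of the gain over all collections of auxiliary traits. In studies consisting of monozygotic and dizygotic twin pairs, with genetic, common and unique environmental components, the gain is at most 2, and this constant is sharp. There, a closed-form moment estimator is within a factor 2 of the multivariate bound for any number of traits. For two components, we find the supremum over all pedigrees when every linear combination of traits has heritability in a given interval. At the most favorable target heritability it grows as $(2\rho)^{2/3}/9$, where $\rho$ is the odds ratio of the endpoints. Finally, with $n$ subjects and $q$ auxiliary traits used through their Gram matrix, the gain is $1+O(n/q)$. This assumes bounded relatedness matrices, a noise floor, and no dominant factor aligned with the target. The order $n/q$ cannot be improved.

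## 1 Introduction

A multivariate genetic analysis estimates quantities that involve several traits, such as genetic correlations and regressions. It may also improve estimates that involve only one trait, because the remaining traits reveal part of its sampling error. We study the limits of this second benefit.

### 1.1 Motivating analysis

Motwani et al. (2025) fit an additive genetic, common environment and unique environment (ACE) model to 9,248 connectome traits from 955 subjects. Their estimator, mvREHE, is a multivariate Haseman–Elston regression with positive semidefinite constraints. In their low-dimensional simulations it is about as accurate as multivariate restricted maximum likelihood (REML). Both estimate single-trait heritabilities much better than univariate methods do.

Their theory establishes consistency, which leaves three questions open. How much can any method gain from auxiliary traits? How close can a fast moment estimator come to that limit? Does the gain survive when traits outnumber subjects?

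### 1.2 Related literature

Locally best quadratic estimators of variance components go back to Rao (1971), and Seely (1971) gave conditions under which one estimator is best at every parameter value. Multi-trait gains have been examined for predicting breeding values (Thompson and Meyer, 1986) and, numerically, for power in twin studies (Schmitz et al., 1998). The closest theoretical work we know is Bibinger et al. (2014). They showed that correlated coordinates of a noisily observed diffusion lower the efficiency bound for the volatility of one coordinate. We know of no earlier sharp bound on the heritability gain over all collections of auxiliary traits.

For one trait, the choice among within-pair, between-pair and cross-product statistics is classical (Haseman and Elston, 1972; Christian et al., 1974; Sham and Purcell, 2001). In particular, cross-products are known to lose efficiency when relatives are highly correlated. Our twin estimator uses the classical within-pair statistics, and what is new is its guarantee against every multivariate competitor.

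High-dimensional theory has concentrated on spectra and on estimating entire covariance matrices (Fan and Johnstone, 2019; Johnstone et al., 2026; Xie and Johnstone, 2026). Our question concerns the information that many traits carry about one.

### 1.3 Our contributions

Within the Gaussian model, we prove four results.

1. For any design with $K+1$ components, the best possible gain has an explicit formula, and $K$ auxiliary traits suffice to approach it (Proposition 1).
2. For twin pairs under the ACE model, all auxiliary traits together are worth at most a doubling of the sample. One fixed moment estimator is always at least 50% efficient (Proposition 2).
3. Other pedigrees allow unbounded gains, but only if the covariance matrices are far from proportional. For heritability in the two-component model we obtain the exact tradeoff (Proposition 3).
4. Under the boundedness condition (A) of Section 3.3, the Gram matrix of the auxiliary traits adds only a fraction $O(n/q)$ to the univariate information. This order is attained (Proposition 4).

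Section 2 gives the model and the general formula. Section 3 derives the three limits, Section 4 evaluates them for twins, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Methodology

### 2.1 Observed data model

Let $Y=(y,X)$, where $y\in\mathbb R^n$ is the target trait and $X\in\mathbb R^{n\times q}$ holds the auxiliary traits. We use the model of Motwani et al. (2025):

$$
\operatorname{vec}(Y)\sim N(0,\Omega),\qquad \Omega=\sum_{k=0}^K\Sigma_k\otimes D_k. \tag{1}
$$

Here $K\ge1$, and the *kernels* $D_0=I_n,D_1,\dots,D_K$ are known, positive semidefinite and linearly independent. The $\Sigma_k$ are unknown and, unless stated otherwise, positive definite. In the ACE model the kernels are the identity, kinship and household matrices, which we index by $E,G,C$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

The target has variance components $\sigma_k=[\Sigma_k]_{11}$ and covariance $V=\sum_k\sigma_kD_k$. The Fisher information for $\sigma$ in $y$ is

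$$
[\mathcal I_1]_{kl}=\tfrac12\operatorname{tr}(V^{-1}D_kV^{-1}D_l).
$$

For a linear parameter $\theta=\sum_k\operatorname{tr}(T_k\Sigma_k)$ with symmetric $T_k$, let $v(\theta)$ be its Cramér–Rao bound in (1). When $\theta=c^\top\sigma$ with $c\neq0$, we write $v(c)$ and define the gain $\Gamma$ by

$$
\Gamma=\frac{v_1(c)}{v(c)}\ge1,\qquad v_1(c)=c^\top\mathcal I_1^{-1}c .
$$

For a smooth function of $\sigma$, such as the heritability $h=\sigma_G/\sum_k\sigma_k$, we take $c$ to be its gradient.

For linear parameters, $v$ is the smallest variance at the given parameter value of any unbiased estimator. With $q$ fixed and $N$ independent copies of the design, maximum likelihood has asymptotic variance $v/N$. (The mean is known, so maximum likelihood and REML coincide.) By the local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8), no estimator has a smaller limiting scaled maximum risk on a neighborhood of the parameter. This includes biased and constrained estimators. Thus a gain $\Gamma$ is equivalent, to first order, to multiplying the sample size by $\Gamma$.

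### 2.2 The largest possible gain

For positive semidefinite $n\times n$ matrices $V,V'$, define

$$
\phi(c;V,V')=\min\{2\operatorname{tr}(VBV'B^\top):\ \operatorname{tr}(BD_k)=c_k\text{ for all }k\}. \tag{2}
$$

The matrix $B$ need not be symmetric. If $V,V'$ are invertible, then $\phi=2c^\top J^{-1}c$ with $J_{kl}=\operatorname{tr}(V^{-1}D_kV'^{-1}D_l)$. In particular, $v_1(c)=\phi(c;V,V)$.

The following lemma separates the multivariate problem into copies of (2).

**Lemma 1.** *Suppose $\Sigma_k=\sum_\alpha\pi_{\alpha k}u_\alpha u_\alpha^\top$ with $\pi_{\alpha k}\ge0$, allowing singular $\Sigma_k$. Put $V_\alpha=\sum_k\pi_{\alpha k}D_k$ and $c^{\alpha\beta}_k=u_\alpha^\top T_ku_\beta$. Every quadratic form in $\operatorname{vec}(Y)$ that is unbiased for $\theta$ has variance at least*

$$
\sum_{\alpha,\beta}\phi(c^{\alpha\beta};V_\alpha,V_\beta).
$$

*This value is attained if the $u_\alpha$ form a basis. When the $\Sigma_k$ are positive definite, the smallest variance of such a form is $v(\theta)$.*

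**Proposition 1.** *Fix the design, $\sigma$ and $c$. Over all $q$ and all positive definite $\Sigma_k$ with $[\Sigma_k]_{11}=\sigma_k$,*

$$
\inf v(c)=v_*(c):=\sum_{k,l=0}^K\sigma_k\sigma_l\,\phi(c;D_k,D_l). \tag{3}
$$

*The infimum is the same for every fixed $q\ge K$.*

A univariate analysis must use one weight matrix $B$ for all pairs $(k,l)$. The most that auxiliary traits can do is allow a separate choice for each pair. For any ACE pedigree, evaluating this limit takes six quadratic minimizations, none of which involves $q$.

## 3 Limits on the gain

### 3.1 Twin studies

Consider $n_M\ge1$ monozygotic and $n_D\ge1$ dizygotic pairs under the ACE model. Form the sum and the difference of the two trait vectors in each pair, and divide by $\sqrt2$. Let $S_1,S_2,S_3,S_4$ be the average outer products of the monozygotic sums, monozygotic differences, dizygotic sums and dizygotic differences. Then $\mathbb ES_i=\sum_ks_i^k\Sigma_k$, where

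$$
s^G=(2,0,\tfrac32,\tfrac12),\qquad s^C=(2,0,2,0),\qquad s^E=(1,1,1,1). \tag{4}
$$

Pooling the two sets of sums gives the unbiased estimator

$$
\begin{gathered}
\tilde\Sigma_E=S_2,\qquad \tilde\Sigma_G=2(S_4-S_2),\\
\tilde\Sigma_C=\frac12\left\{\frac{n_MS_1+n_DS_3}{n_M+n_D}-\tilde\Sigma_E-\frac{4n_M+3n_D}{2(n_M+n_D)}\tilde\Sigma_G\right\}.
\end{gathered} \tag{5}
$$

**Proposition 2.** *In the twin ACE design, the following hold for all $n_M,n_D\ge1$.*

*(a) For every $q$, all positive definite $\Sigma_k$ and every linear parameter $\theta$,*

$$
\operatorname{Var}\theta(\tilde\Sigma)\le2v(\theta).
$$

*(b) For every $c$, $\Gamma\le2$. For both the genetic variance and the heritability, the supremum of $\Gamma$ over parameter values equals 2 whenever $q\ge2$.*

For fixed $q$, the delta method extends part (a) to the asymptotic variances of genetic correlations, genetic regression coefficients and the genetic $R^2$. Truncating negative eigenvalues in (5) does not change these asymptotic variances. By part (b), no unbiased method that estimates a trait's variance components from that trait alone can guarantee a factor below 2.

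The mvREHE estimator has no such guarantee. For fixed $q$ and positive definite $\Sigma_k$, its constraints are inactive with probability tending to one (Motwani et al., 2025, proof of Proposition 2). Its estimate of $\Sigma_G$ is then $S_1-S_2-S_3+S_4$. Put

$$
s_i=\sum_ks_i^k\sigma_k,\qquad \mathcal B=\frac{s_1^2}{n_M}+\frac{s_3^2}{n_D},\qquad \mathcal W=\frac{s_2^2}{n_M}+\frac{s_4^2}{n_D}.
$$

For $\sigma_G$, that estimate has variance $2(\mathcal B+\mathcal W)$, and (5) has variance $8\mathcal W$. The univariate bound is $v_1=8\mathcal B\mathcal W/(\mathcal B+\mathcal W)$. Hence the asymptotic efficiency of mvREHE tends to zero as $\mathcal W/\mathcal B\to0$.

### 3.2 Arbitrary pedigrees

The constant 2 depends on the design. A bound valid for all designs must restrict how far the $\Sigma_k$ are from being proportional.

For the exact result, consider two components: the identity and a kinship matrix with unit diagonal. Suppose that every nonzero linear combination of the traits has heritability in $[h_-,h_+]\subset(0,1)$, and that the target has heritability $h\in(h_-,h_+)$. Define

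$$
\rho=\frac{h_+(1-h_-)}{h_-(1-h_+)},\qquad w=\frac{h-h_-}{h_+-h_-},\qquad p_0=\frac{w(1-h_+)}{1-h},\qquad p_1=\frac{wh_+}{h}.
$$

Let $\mathcal G$ be the list of four functions $p^2,\ p(1-p),\ p(1-p),\ (1-p)^2$, and set

$$
F(t)=\sum_{g\in\mathcal G}\left\{\frac{1-t}{g(p_0)}+\frac{t}{g(p_1)}\right\}^{-1},\qquad 0\le t\le1 .
$$

**Proposition 3.**

*(a) In model (1), suppose $a_kS\preceq\Sigma_k\preceq\kappa a_kS$ for some $S\succ0$ and $a_0,\dots,a_K>0$. Then, for every design, $q$ and $c$,*

$$
\Gamma\le\left\{\frac{(1+\kappa)^2}{4\kappa}\right\}^2 .
$$

*In the two-component setting above, one may take $\kappa=\sqrt\rho$.*

*(b) In that setting, the supremum of the heritability gain over all kinship matrices and all auxiliary traits is*

$$
\Gamma_{\max}(h_-,h,h_+)=\frac1{\min_{0\le t\le1}F(t)} .
$$

*It is approached with one auxiliary trait, in pedigrees consisting of full sibships and one group of clones.*

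*(c) The quantity $\sup_h\Gamma_{\max}(h_-,h,h_+)$ depends only on $\rho$. It equals $(1+o(1))(2\rho)^{2/3}/9$ as $\rho\to\infty$.*

For example, suppose all heritabilities in a two-component model lie between 0.2 and 0.6. Then $\rho=6$, and no pedigree or number of traits gives a gain above 1.48.

### 3.3 More traits than subjects

An estimator attaining $v$ needs to know which combinations of the auxiliary traits are useful. Learning them has no first-order cost when $q$ is fixed. To measure the cost when $q$ grows, consider estimators that are unchanged by an orthogonal transformation of the auxiliary traits. These are the functions of $(y,XX^\top)$. They include the mvREHE estimate of $\sigma$ without column rescaling, because its loss and constraints are orthogonally invariant.

Partition each covariance matrix as

$$
\Sigma_k=\begin{pmatrix}\sigma_k&m_k^\top\\ m_k&\Psi_k\end{pmatrix},
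$$

and assume that for some $L\ge1$ and all $k,l$,

$$
\|D_k\|\le L,\qquad \Sigma_0\succeq I/L,\qquad \sigma_k\le L,\qquad m_k^\top\Psi_lm_k\le L|m_k|^2. \tag{A}
$$

The last two inequalities hold if every $\|\Sigma_l\|\le L$. They also allow arbitrarily strong factors among the auxiliary traits in directions orthogonal to the $m_k$.

Let $\mathcal I_R$ be the Fisher information for $\sigma$ in $(y,XX^\top)$, with all $m_k$ and $\Psi_k$ treated as known.

**Proposition 4.**

*(a) Under (A), there is a constant $C$, depending only on $K$ and $L$, such that*

$$
\mathcal I_1\preceq\mathcal I_R\preceq\{1+C\min(1,n/q)\}\,\mathcal I_1 .
$$

*(b) Fix $\sigma$, $c$ and a base design, and observe $N\ge2$ independent copies of it. Assume (A) and $\|\Sigma_k\|\le L$. In the base design, let $A$ be the minimizer defining $\phi(c;V,V)$, and put $V_u=\sum_k(u^\top m_k)D_k$. Suppose that, for some unit vector $u$, the Frobenius distance from $V_uAV$ to the span of the kernels is at least $\varepsilon>0$.*

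*Then there is a function of $(y,XX^\top)$ that is unbiased for $c^\top\sigma$ throughout the model and whose variance at the given parameter is at most*

$$
\{1-c_0\min(1,n/q)\}\,v_1(c).
$$

*The constant $c_0>0$ does not depend on $N$ or $q$.*

The distance condition in (b) holds for the genetic variance in a twin design whenever some auxiliary trait has a fixed nonzero covariance with the target through the common environment only. By the Cramér–Rao inequality, the order in (a) is therefore sharp. As with any locally best unbiased estimator, the weights in (b) are tuned to the given parameter.

Part (a) also limits estimators that are neither invariant nor unbiased.

**Corollary 1.** *Assume (A), $\Sigma_k\succeq I/L$ for all $k$, and $\mathcal I_1\succeq(n/L)I$. Let $\Theta_n$ contain the parameters obtained by moving $\sigma$ by at most $n^{-1/4}$ and applying any orthogonal transformation to the auxiliary traits. As $n\to\infty$ with $K,L$ fixed, every estimator of $c^\top\sigma$, or of the heritability, has maximum mean squared error over $\Theta_n$ at least*

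$$
\frac{v_1(c)}{1+Cn/q+o(1)} .
$$

When $q/n\to\infty$, the univariate bound thus applies to all estimators in this minimax sense, even though $\Gamma$ may exceed 1 throughout $\Theta_n$.

## 4 Numerical illustration

For the genetic variance in a twin design with $n_M=n_D$, formula (3) becomes

$$
v_*=\frac8{n_M}\left(\frac{25}{104}\sigma_G^2+\frac78\sigma_G\sigma_E+\sigma_E^2\right).
$$

The common environment does not appear, so ideal auxiliary traits remove its cost entirely. The table gives first-order variances divided by $v_*$, computed from the formulas of Section 3.1.

| $(\sigma_G,\sigma_C,\sigma_E)$ | Univariate REML | Estimator (5) | mvREHE |
|---|---|---|---|
| (0.1, 0.1, 0.8) | 1.28 | 1.91 | 1.45 |
| (0.4, 0.1, 0.5) | 1.34 | 1.60 | 2.52 |
| (0.6, 0.2, 0.2) | 1.19 | 1.25 | 6.24 |

The univariate REML column is also the largest possible gain. In the last two rows, choosing better weights for the target alone improves on mvREHE by more than all auxiliary traits could add afterwards. The first row shows that (5) does not dominate mvREHE.

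## 5 Discussion

In a twin ACE study, no multivariate method can reduce the first-order variance of the simple estimator (5) by more than half. Much larger gains are possible in other pedigrees, but they require covariance matrices that are far from proportional. When traits greatly outnumber subjects, a gain requires something that Corollary 1 excludes, such as sparsity in a known basis or a strong factor aligned with the target.

These results do not contradict the simulations of Motwani et al. (2025). For fixed $q$ and positive definite covariances, mvREHE borrows nothing to first order, so its advantage over univariate Haseman–Elston regression is a finite-sample effect of its constraints. We do not bound such effects at an individual parameter value near the boundary.

Three other restrictions apply. The model is Gaussian. The constant in Proposition 4 is not explicit. The factor 2 is proved for twin pairs only, so a pedigree with additional siblings, such as that of the Human Connectome Project, requires evaluating (3).

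# Appendices

## A Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Write $z=\operatorname{vec}(Y)$. For symmetric $B$, the form $z^\top Bz$ is unbiased exactly when

$$
\operatorname{tr}\{B(S\otimes D_k)\}=\operatorname{tr}(T_kS)\quad\text{for all }k\text{ and all symmetric }S. \tag{6}
$$

Let $B_{\alpha\beta}=(u_\alpha^\top\otimes I)B(u_\beta\otimes I)$, so that $B_{\beta\alpha}=B_{\alpha\beta}^\top$. Taking $S=(u_\alpha u_\beta^\top+u_\beta u_\alpha^\top)/2$ in (6) gives $\operatorname{tr}(B_{\alpha\beta}D_k)=c_k^{\alpha\beta}$. Since $\Omega=\sum_\alpha u_\alpha u_\alpha^\top\otimes V_\alpha$,

$$
\operatorname{Var}(z^\top Bz)=2\operatorname{tr}(B\Omega B\Omega)=\sum_{\alpha,\beta}2\operatorname{tr}(V_\alpha B_{\alpha\beta}V_\beta B_{\alpha\beta}^\top). \tag{7}
$$

Each term is at least the corresponding $\phi$.

If the $u_\alpha$ form a basis, the blocks can be chosen freely subject to $B_{\beta\alpha}=B_{\alpha\beta}^\top$, and the block constraints are equivalent to (6). Choose each block to minimize (2). A diagonal block can be taken symmetric, because its objective is convex and its problem is invariant under transposition. This attains the bound.

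For the last claim, write $\Omega=\sum_a\vartheta_a\Omega_a$ in linear coordinates, with Fisher information $\mathcal I$ at the given parameter. Let $Q_a=\frac12z^\top\Omega^{-1}\Omega_a\Omega^{-1}z$. The vector $Q$ has mean $\mathcal I\vartheta'$ under any parameter $\vartheta'$, and covariance $\mathcal I$ at the given one. Hence $\mathcal I^{-1}Q$ is unbiased and attains the Cramér–Rao bound there. ∎

**Proposition 1.** Write each $\Sigma_k$ as a sum of matrices $u_\alpha u_\alpha^\top$, and set $V_\alpha=D_k$ for those terms. For the target parameter, $c^{\alpha\beta}=u_{\alpha1}u_{\beta1}c$. The function $\phi$ is homogeneous of degree two in $c$, and the numbers $u_{\alpha1}^2$ belonging to component $k$ sum to $\sigma_k$. Lemma 1 gives $v(c)\ge v_*(c)$.

Conversely, take a basis $u_0,\dots,u_K$ of $\mathbb R^{K+1}$ whose vectors all have first coordinate 1. At $\Sigma_k=\sigma_ku_ku_k^\top$, Lemma 1 supplies an unbiased form with variance $v_*(c)$. The matrices $(1-\epsilon)\Sigma_k+\epsilon\sigma_kI$ are positive definite and have the same $\sigma$. At these matrices the variance of that form tends to $v_*(c)$ as $\epsilon\downarrow0$. For $q>K$, append independent traits and ignore them. ∎

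## B Proof of Proposition 2

**Part (a).** In the basis of sums and differences, the kernels are diagonal. Their entries are given by (4), with multiplicities $(n_1,n_2,n_3,n_4)=(n_M,n_M,n_D,n_D)$.

In (2), deleting the off-diagonal entries of $B$ preserves the constraints and cannot increase the objective. The same is true of averaging its diagonal within each of the four groups. So we may take diagonal entries $b_i/n_i$, which gives

$$
\phi(c;D_k,D_l)=2\min\Big\{\sum_i\frac{g_i}{n_i}b_i^2:\ b^\top s^j=c_j,\ j\in\{G,C,E\}\Big\},\qquad g_i=s_i^ks_i^l .
$$

The feasible vectors form a line with direction $(1,1,-1,-1)$. Let $b$ be the feasible vector used by (5) for the contrast $c$, and put $z=(b_1,b_2,-b_3,-b_4)$. The other feasible vectors correspond to adding a constant to every coordinate of $z$.

Define probability vectors $p$ and $\pi$ on $\{1,2,3,4\}$ by $p_i\propto g_i/n_i$ and $\pi\propto(1/n_M,0,1/n_D,0)$. The objective at $b$ and the minimum are the same positive multiple of $\mathbb E_pz^2$ and $\operatorname{Var}_pz$, respectively. Because (5) pools $S_1$ and $S_3$, we have $b_1/n_M=b_3/n_D$, which says that $\mathbb E_\pi z=0$.

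The six possible vectors $g$ are

$$
(4,0,\tfrac94,\tfrac14),\quad(4,0,3,0),\quad(4,0,4,0),\quad(2,0,\tfrac32,\tfrac12),\quad(2,0,2,0),\quad(1,1,1,1).
$$

Each satisfies $\min(g_1,g_3)\ge\frac12\max(g_1+g_2,\,g_3+g_4)$. Moreover,

$$
\sum_i\frac{g_i}{n_i}\le\max(g_1+g_2,\,g_3+g_4)\Big(\frac1{n_M}+\frac1{n_D}\Big).
$$

Together these give $p\ge\pi/2$ coordinatewise. As in Doeblin's minorization argument, write $p=(\pi+r)/2$ for a probability vector $r$. Then

$$
(\mathbb E_pz)^2=\tfrac14(\mathbb E_rz)^2\le\tfrac14\mathbb E_rz^2\le\tfrac12\mathbb E_pz^2 ,
$$

so $\mathbb E_pz^2\le2\operatorname{Var}_pz$.

Write $\tilde\Sigma_j=Y^\top A_jY$ and $A(c)=\sum_jc_jA_j$. We have shown that

$$
2\operatorname{tr}\{D_kA(c)D_lA(c)\}\le2\phi(c;D_k,D_l)\quad\text{for all }c,k,l. \tag{8}
$$

The estimator $\theta(\tilde\Sigma)$ is the quadratic form with $B=\sum_jT_j\otimes A_j$. Decompose the $\Sigma_k$ as in the proof of Proposition 1. Then $B_{\alpha\beta}=A(c^{\alpha\beta})$, and (7), (8) and Lemma 1 prove (a).

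**Part (b).** The estimate $c^\top\tilde\sigma$ is unbiased and uses only $y$. Hence $v_1(c)\le\operatorname{Var}(c^\top\tilde\sigma)\le2v(c)$.

For the genetic variance, the feasible vectors are $b=(t,t-2,-t,2-t)$. Minimizing over $t$ gives

$$
\phi(c;D_k,D_l)=\frac{8\mathcal B_{kl}\mathcal W_{kl}}{\mathcal B_{kl}+\mathcal W_{kl}},\qquad
\mathcal B_{kl}=\frac{g_1}{n_M}+\frac{g_3}{n_D},\qquad \mathcal W_{kl}=\frac{g_2}{n_M}+\frac{g_4}{n_D}.
$$

This yields the formula in Section 4. The same calculation with $g_i=s_i^2$ yields $v_1$.

At $\sigma_G=0$, only the $(E,E)$ term of (3) is nonzero, and

$$
\frac{v_1}{v_*}=\frac{2(2\sigma_C+\sigma_E)^2}{(2\sigma_C+\sigma_E)^2+\sigma_E^2}.
$$

Both $v_1$ and $v_*$ are positive and continuous in $(\sigma,c)$ when $\sigma_E>0$ and $c\neq0$. As $\sigma_G\downarrow0$, the gradient of the heritability tends to a nonzero multiple of the genetic variance contrast. Let $\sigma_G\downarrow0$ and then $\sigma_E/\sigma_C\downarrow0$. The ratio tends to 2 for both parameters, and Proposition 1 completes the proof. ∎

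## C Proof of Proposition 3

**Part (a).** An invertible change of traits that only rescales the target leaves $\Gamma$ unchanged. By a Cholesky factorization we may therefore assume $S=I$.

Let $Q$ be the leading $n\times n$ block of $\Omega^{-1}$. In the submodel where only $\sigma$ varies, the information in direction $\delta$ is $\frac12\operatorname{tr}(QDQD)$, where $D=\sum_k\delta_kD_k$.

Put $V_0=\sum_ka_kD_k$. The matrix $(I\otimes V_0^{-1/2})\Omega(I\otimes V_0^{-1/2})$ has spectrum in $[1,\kappa]$. On this interval,

$$
\frac1x\le\frac{1+\kappa-x}{\kappa}\le\frac{k_0}{x},\qquad k_0=\frac{(1+\kappa)^2}{4\kappa}.
$$

Apply the first inequality to the whole matrix and the second to its leading block. This gives $Q\preceq k_0V^{-1}$, the matrix Kantorovich inequality of Marshall and Olkin (1990). The submodel information is thus at most $k_0^2\mathcal I_1$. Additional unknown parameters can only increase the Cramér–Rao bound, so $v(c)\ge v_1(c)/k_0^2$.

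For two components, diagonalize simultaneously so that $\Sigma_0=I$ and $\Sigma_1=\operatorname{diag}(o_j)$. The $o_j$ are heritability odds, so their ratios are at most $\rho$. The choice $S=\operatorname{diag}(\sqrt{o_j})$ gives $\kappa=\sqrt\rho$.

**Part (b).** Scale the target to unit variance, so that $c=(-h,1-h)$. Put $\Sigma_P=\Sigma_0+\Sigma_1$. The assumption on heritabilities says that

$$
S_+=\frac{\Sigma_1-h_-\Sigma_P}{h_+-h_-}\succeq0,\qquad S_-=\frac{h_+\Sigma_P-\Sigma_1}{h_+-h_-}\succeq0 .
$$

We have $\Omega=S_+\otimes V_++S_-\otimes V_-$, where $V_\pm=(1-h_\pm)I+h_\pm D_1$. The leading entries of $S_\pm$ are $w_+=w$ and $w_-=1-w$. Decomposing $S_\pm$ into rank-one terms, Lemma 1 gives

$$
v(c)\ge\sum_{a,b\in\{+,-\}}w_aw_b\,\phi(c;V_a,V_b). \tag{9}
$$

Equality holds when $y$ is the sum of independent traits with covariances $w_\pm V_\pm$ and one of them is the only auxiliary trait.

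Diagonalize $D_1$, with eigenvalues $\lambda_i$, and define

$$
P(\lambda)=\frac{w(1-h_++h_+\lambda)}{1-h+h\lambda},\qquad P_i=P(\lambda_i).
$$

The function $P$ increases from $p_0$ at zero to $p_1$ at infinity, and $0<p_0<p_1<1$.

In (2) we may take $B$ diagonal. With $b_i=B_{ii}(1-h+h\lambda_i)$, the constraints become $\sum_ib_i=0$ and $\sum_ib_iP_i=\gamma$, where $\gamma=w(h_+-h)$. The four terms of (9) are the minima of $2\sum_ib_i^2g(P_i)$ for $g\in\mathcal G$, and $v_1$ is the minimum for $g\equiv1$. By weighted least squares, each minimum equals $2\gamma^2/J_g$, where

$$
J_g=\min_z\sum_i\frac{(P_i-z)^2}{g(P_i)} .
$$

Thus $1/\Gamma\ge\sum_{g\in\mathcal G}J_1/J_g$, with equality in the case just described.

Let $\bar P$ be the average of the $P_i$, and let $\mu$ put mass $(P_i-\bar P)^2/J_1$ at $P_i$. Write the mean of $\mu$ as $(1-t)p_0+tp_1$. Each $1/g$ is convex, so the choice $z=\bar P$ gives

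$$
\frac{J_g}{J_1}\le\int\frac{d\mu}{g}\le\frac{1-t}{g(p_0)}+\frac t{g(p_1)} . \tag{10}
$$

The same $t$ serves for all $g$. Hence $1/\Gamma\ge F(t)$.

For sharpness, take one group of $r_0+1$ clones and $r_1$ full sibships of size $\ell$. The clones contribute the eigenvalue 0 with multiplicity $r_0$, and one other eigenvalue. The sibships contribute $(\ell+1)/2$ with multiplicity $r_1$, and $1/2$ with multiplicity $r_1(\ell-1)$. As $\ell\to\infty$, the minimizing $z$ tends to $P_*=P(1/2)$ for every $g$, including $g\equiv1$. Therefore

$$
J_g\longrightarrow\frac{r_0(p_0-P_*)^2}{g(p_0)}+\frac{r_1(p_1-P_*)^2}{g(p_1)}+O(1),
$$

where the last term is bounded uniformly in $r_0,r_1$. Given $t\in(0,1)$, let $r_0,r_1\to\infty$ in a suitable ratio. Then $J_g/J_1$ tends to the right side of (10) for all $g$ at once.

**Part (c).** Put $x=p_0$ and $z=1-p_1$. As $h$ varies, $(x,z)$ ranges over all pairs in $(0,1)^2$ with $(1-x)(1-z)=\rho xz$. So the supremum depends only on $\rho$. Taking $x=2z^2$ and $t=1/3$ gives

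$$
F=(9+o(1))z^2=(9+o(1))(2\rho)^{-2/3}.
$$

For the matching lower bound, consider any choices with $F=O(\rho^{-2/3})$. Since $F\ge x^2+z^2$, both $x$ and $z$ tend to zero, and $xz\sim1/\rho$. By the symmetry $(x,z,t)\leftrightarrow(z,x,1-t)$, assume $x\le z$. The two middle terms give $F\ge2x(1-x)$. Hence $x=O(\rho^{-2/3})$ and $x/z\to0$.

Keeping the last three terms of $F$,

$$
F\ge\frac{2x}{1-t+o(1)}+\frac{z^2}{t+o(1)}
\ge(1-o(1))\big(z+\sqrt{2x}\big)^2
\ge(9-o(1))\Big(\frac{xz}2\Big)^{2/3}.
$$

The second step is the Cauchy–Schwarz inequality. The third is the arithmetic–geometric mean inequality for $z,\sqrt{x/2},\sqrt{x/2}$. Since $xz\sim1/\rho$, the result follows. ∎

## D Proofs of Proposition 4 and Corollary 1

### D.1 The information bound

The idea is to write the score of $X$ given $y$ as the Gaussian divergence of a vector field. Projecting that field onto the row space of $X$ leaves its effect on $XX^\top$ unchanged, but reduces its squared size by a factor of order $n/q$. Throughout, $C$ depends only on $K$ and $L$.

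*Step 1: the conditional score.* Fix a direction $\delta$, and put $D=\sum_k\delta_kD_k$ and $R=XX^\top$. Write the score in this direction as $\ell_1(y)+\ell_2(y,X)$, where $\mathbb E(\ell_2\mid y)=0$. The score of a statistic is the conditional expectation of the full score, so

$$
\delta^\top\mathcal I_R\delta=\delta^\top\mathcal I_1\delta+\mathbb E\{\mathbb E(\ell_2\mid y,R)^2\}.
$$

This proves the first inequality in (a). Since $\delta^\top\mathcal I_1\delta\ge\|D\|_F^2/C$, it remains to bound the last term by $C\min(1,n/q)\|D\|_F^2$.

Identify $X$ with $x=\operatorname{vec}(X)$, and let $M=\sum_km_k\otimes D_k$. Positive semidefiniteness gives $|m_k|^4\le\sigma_k\,m_k^\top\Psi_km_k$. By (A), $|m_k|\le L$ and $\|M\|\le C$. Given $y$, the vector $x$ is $N(\mu,\Lambda)$ with

$$
\mu=MV^{-1}y,\qquad \Lambda=\sum_k\Psi_k\otimes D_k-MV^{-1}M^\top .
$$

As a Schur complement of $\Omega\succeq I/L$, the matrix $\Lambda$ satisfies $\Lambda\succeq I/L$. With $H=V^{-1}DV^{-1}$, the derivatives in direction $\delta$ are $\dot\mu=-MHy$ and $\dot\Lambda=MHM^\top$.

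For a vector field $U(x)$, define

$$
\partial^*U=\langle U,\Lambda^{-1}(x-\mu)\rangle-\operatorname{div}U .
$$

We use two standard Gaussian identities, conditionally on $y$ (Nualart, 2006, Section 1.3). If $U$ and its weak Jacobian $\nabla U$ are square integrable, and $f$ is smooth with compact support, then

$$
\begin{gathered}
\mathbb E(f\,\partial^*U)=\mathbb E\langle\nabla f,U\rangle,\\
\mathbb E(\partial^*U)^2=\mathbb E\langle U,\Lambda^{-1}U\rangle+\mathbb E\operatorname{tr}\{(\nabla U)^2\}\le L\,\mathbb E\|U\|_F^2+\mathbb E\|\nabla U\|_F^2 .
\end{gathered} \tag{11}
$$

Differentiating the conditional density shows that $\ell_2=\partial^*U$ for $U=\dot\mu+\frac12\dot\Lambda\Lambda^{-1}(x-\mu)$. As an $n\times q$ matrix,

$$
U=\sum_k(D_ka)m_k^\top,\qquad a=H\{\tfrac12M^\top\Lambda^{-1}(x-\mu)-y\}.
$$

The vector in braces is centered Gaussian, and its covariance has norm at most $C$. Consequently,

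$$
\mathbb E|a|^4\le C\|D\|_F^4,\qquad \|\nabla a\|_F\le C\|D\|_F . \tag{12}
$$

By (11), $\mathbb E\ell_2^2\le C\|D\|_F^2$. This settles the case $q<32n$, so assume $q\ge32n$.

*Step 2: the smallest singular value.* Let $s$ be the $n$th singular value of $X$. Since $\operatorname{Cov}(x)\succeq I/L$, we can write $X=X'+Z/\sqrt L$, where $Z$ is standard Gaussian and independent of $X'$. Given $X'$, choose a $q\times(q-n)$ matrix $Q$ with orthonormal columns and $X'Q=0$. Then $R\succeq(ZQ)(ZQ)^\top/L$, and $ZQ$ is standard Gaussian.

For an $n\times r$ standard Gaussian matrix with $r\ge n\ge2$,

$$
\Pr(s_{\min}\le t)\le\left(\frac{et\sqrt r}{r-n+1}\right)^{r-n+1}
$$

(Chen and Dongarra, 2005; Halko et al., 2011, Appendix A). With $r=q-n$, we have $r-n+1\ge q/2\ge32$. Integrating the tail gives

$$
\mathbb E(\sqrt q/s)^{16}\le C. \tag{13}
$$

*Step 3: projecting the field.* Let $P=X^\top R^{-1}X$ and $w_k=Pm_k$. Then $|w_k|^2\le|Xm_k|^2/s^2$. The differential of $P$ is

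$$
dP=(I-P)\,dX^\top R^{-1}X+X^\top R^{-1}dX\,(I-P).
$$

Summing over the entries of $dX$ gives

$$
\|\nabla w_k\|_F^2\le\frac{2q|Xm_k|^2}{s^4}+\frac{2n|m_k|^2}{s^2}.
$$

By (A), $Xm_k$ is a centered Gaussian vector in $\mathbb R^n$ whose covariance has norm at most $C$. Hence $\mathbb E|Xm_k|^8\le Cn^4$. The Cauchy–Schwarz inequality and (13) yield

$$
\mathbb E|w_k|^4+\mathbb E\|\nabla w_k\|_F^4\le C(n/q)^2 .
$$

Now $UP=\sum_k(D_ka)w_k^\top$. By the product rule, (12) and Cauchy–Schwarz,

$$
\mathbb E\|UP\|_F^2+\mathbb E\|\nabla(UP)\|_F^2\le C(n/q)\|D\|_F^2 . \tag{14}
$$

The field $UP$ is smooth off the rank-deficient matrices. These form a closed algebraic set of codimension at least two, which almost every coordinate line avoids. Its classical Jacobian is therefore its weak Jacobian, and (11) applies to it for almost every $y$.

*Step 4: the two fields induce the same score.* Let $f(y,R)$ be smooth with compact support. Its gradient in $X$ has the form $\Phi X$ for an $n\times n$ matrix $\Phi$. Since $XP=X$,

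$$
\langle\nabla f,U\rangle=\langle\nabla f,UP\rangle .
$$

The first identity in (11) now shows that $\mathbb E(\ell_2\mid y,R)=\mathbb E\{\partial^*(UP)\mid y,R\}$. By Jensen's inequality, (11) and (14), its second moment is at most $C(n/q)\|D\|_F^2$. This proves (a). ∎

### D.2 An estimator attaining the order

Here constants may depend on the base design, $\sigma$, $c$, $L$ and $\varepsilon$. Write $(y_f,X_f)$ for copy $f$. The estimator $T=N^{-1}\sum_fy_f^\top Ay_f$ is unbiased, with variance $v_1(c)\asymp1/N$.

Let $B$ be the component of $V_uAV$ orthogonal to the kernels, scaled so that $\|B\|_F=1$. Put $\xi_f=X_f^\top By_f$. Since $\operatorname{tr}(BD_k)=0$ for all $k$, we have $\mathbb E\xi_f=0$ at every parameter value. At the given parameter, the Gaussian fourth-moment formula gives

$$
b:=\operatorname{Cov}(y_f^\top Ay_f,\xi_f)=2\sum_k\langle B,D_kAV\rangle m_k,\qquad |b|\ge u^\top b\ge2\varepsilon .
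$$

Choose $B'$ in the span of the kernels with $\operatorname{tr}(B'D_k)=2\langle B,D_kAV\rangle$ for all $k$. Then $\eta_f=X_f^\top B'y_f$ has mean $b$ at the given parameter. Define

$$
Z=\frac1{N(N-1)}\sum_{f\ne g}\xi_f^\top\eta_g .
$$

This statistic depends on $X$ only through the blocks $X_fX_g^\top$ of $XX^\top$. It has mean zero at every parameter value. At the given parameter, $\operatorname{Cov}(T,Z)=|b|^2/N$.

The covariance matrices of $\xi_f$ and $\eta_f$ have bounded norm, because each unit projection is a quadratic form in a fixed number of Gaussian variables of bounded variance. Write

$$
Z=\frac1N\sum_f\xi_f^\top b+\frac1{N(N-1)}\sum_{f\ne g}\xi_f^\top(\eta_g-b).
$$

Each term of the second sum has variance at most $Cq$, and terms with different unordered pairs $\{f,g\}$ are uncorrelated. Hence $\operatorname{Var}Z\le C(N+q)/N^2$.

With $\beta=\operatorname{Cov}(T,Z)/\operatorname{Var}Z$, the estimator $T-\beta Z$ is unbiased and has variance at most

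$$
v_1(c)-\frac{|b|^4}{C(N+q)} .
$$

Since $n\asymp N$, this proves (b). ∎

To verify the twin example, take one pair of each type as the base design. By Appendix B, $A=\operatorname{diag}(t,t-2,-t,2-t)$ with $t=2\mathcal W/(\mathcal B+\mathcal W)>0$. The matrix $\operatorname{diag}(1,1,-1,-1)$ is orthogonal to every kernel, while its inner product with $D_CAV$ is $2t(s_1+s_3)>0$. The distance condition therefore holds when $V_u$ is a fixed nonzero multiple of $D_C$.

### D.3 Proof of Corollary 1

Let $\delta$ be the unit vector in the direction of $\mathcal I_1^{-1}c$, so that $(c^\top\delta)^2/(\delta^\top\mathcal I_1\delta)=v_1(c)$. Replace $\sigma$ by $\sigma+t\delta$, where $t$ has the squared-cosine density on $[-n^{-1/4},n^{-1/4}]$. This prior has Fisher information $\pi^2\sqrt n$. Independently, transform the auxiliary traits by a Haar orthogonal matrix $O$.

The conditional law of the data $(y,XO)$ given $(y,XX^\top)$ does not depend on $t$. Their information about $t$ is therefore $\delta^\top\mathcal I_R(\sigma+t\delta)\delta$.

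For large $n$, the path stays positive definite and satisfies (A) with $2L$. Along it, $V$ changes by a factor $1+o(1)$ in the positive semidefinite order. By Proposition 4(a), the information is uniformly at most

$$
(1+o(1))\{1+C\min(1,n/q)\}\,\delta^\top\mathcal I_1\delta .
$$

Let $\psi(t)$ be the estimand along the path. For a linear parameter, $\psi'(t)=c^\top\delta$. For the heritability, $\psi'(t)=(1+o(1))c^\top\delta$ uniformly, because $\sigma$ stays in a compact subset of the positive orthant and $\mathcal I_1$ has bounded condition number.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $(\mathbb E\psi')^2$ divided by the sum of the average data information and the prior information. Since $\delta^\top\mathcal I_1\delta\ge n/L$, the prior term is negligible. The maximum risk over $\Theta_n$ is at least the Bayes risk, which gives the stated bound. ∎
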